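# How much can localisation gain with many covariates? A sharp bound and a transition at $n\asymp d^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Naito and Penev showed that, in fixed dimension, a little kernel localisation improves a misspecified parametric regression fit. We determine how large this improvement can be when the number $d$ of covariates grows. The design is uniform on a sphere, the errors are independent of the covariates, the sample size $n$ is polynomial in $d$ with exponent above one, and the misspecification has a nonvanishing quadratic part. For least squares we find the largest risk improvement, with its exact constant, over all nonnegative weights that depend on the distances to the target point. It has order $n/d^2$ up to $n\asymp d^{3/2}$ and then saturates at order $\{\log(n/d^{3/2})/d\}^{1/2}$. An Epanechnikov kernel with a negligible positive floor attains it throughout. For normal errors and $n$ polynomially smaller than $d^2$, localisation achieves the best improvement that any estimator can guarantee if and only if $n=o(d^{3/2})$. A weaker ceiling $d^{-1/2+o(1)}$ holds for matched Bregman losses with curvature bounded above and below, and for the pseudo-Huber loss with identity link. That ceiling assumes normal errors, decreasing weights and a bounded convex parameter set, and holds on average over quadratic misspecifications.

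**MSC2020 subject classifications:** Primary 62G08, 62J05; secondary 62C20.

**Keywords and phrases:** Bregman divergence, Epanechnikov kernel, high dimension, localisation, lower bound, risk.

## 1. Introduction

This paper studies the limits of improving a parametric regression estimator by localising it. Large-bandwidth theory for local likelihood was developed in [3] and [4], and was extended to Bregman divergences in [12] and [11]. For regression, Naito and Penev [11] proved that localisation with a large bandwidth $h$ lowers the risk by a term of order $h^{-2}$. They keep the dimension $d$ fixed and leave the optimal order of $h$ open.

In fixed dimension there is no ceiling on the improvement, since a shrinking bandwidth eventually removes the whole approximation error. Slight localisation is most attractive when there are too many covariates for that to happen. Indeed, for the design considered below, the coefficient of $h^{-2}$ in [11] does not deteriorate as $d$ grows. We therefore ask how much the best kernel and bandwidth can gain when $d$ is large, and whether a different method could gain more.

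We answer both questions for least squares with a uniform design on the sphere and $d^{1+\alpha}\le n\le d^{1/\alpha}$. Let $a>0$ be the variance of the quadratic part of the regression function, and let $\tau^2$ be the residual variance of the best affine fit. Theorem 1 shows that the largest gain from nonnegative distance-based weights is asymptotically

$$
\tau^2\frac dn\,\Lambda(c),\qquad c=\frac{an}{\tau^2d^{3/2}},
$$

for an explicit function $\Lambda$. This holds for each regression function separately. The bound assumes no smoothness or monotonicity of the kernel, and no lower bound on the effective sample size.

For normal errors and $n\le d^{2-\alpha}$, Theorem 3 shows that the best gain guaranteed by an arbitrary estimator is the same expression with $2c^2$ in place of $\Lambda(c)$. The ratio $\Lambda(c)/(2c^2)$ tends to one as $c\to0$ and to zero as $c\to\infty$. So the method of [11] is optimal, including the constant, below $d^{3/2}$ observations, and no radial kernel keeps it efficient above that size.

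The closest work on local smoothing in growing dimension is that of Zavatone-Veth and Pehlevan [19] on the Nadaraya–Watson estimator and of Biroli and Mézard [2] on density estimation. Both use methods of statistical physics and exponentially large samples. For polynomial sample sizes on the sphere, Ghorbani et al. [7] proved that the risk of kernel ridge regression follows a staircase with steps at integer powers of $d$. See [17] for the shape of the steps and [9] for exact minimax constants over smoothness classes.

The effects studied here lie inside the $o(1)$ remainder of the staircase, and concern a different estimator. Small gains of ridge regression over a null predictor are studied in [14], and our benchmark in Theorem 3 is in the spirit of [14] and [17]. The main contribution is Theorem 1. To our knowledge, neither its bound nor the threshold $d^{3/2}$ has appeared before.

Optimality of the Epanechnikov kernel is classical for fixed $d$ and $h\to0$ ([5], [6]), and truncated polynomial weights go back to [13]. Here the bandwidth is at least comparable to the typical distance between design points, and the variational problem is different. Our bound starts from the fact that a weighted least squares slope is a positive average of derivatives (see [18]). The main step shows that this property approximately survives $d-1$ further regressors, however uneven the weights are.

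Section 2 defines the estimators and Section 3 contains the sharp results. Section 4 treats other divergences. Sections 5 and 6 give numerical values and a discussion. All proofs are in Section 7.

## 2. Setup and estimators

### 2.1. Setup

Let $X_1,\dots,X_n,T$ be independent and uniform on $\mathbb D=\{x\in\mathbb R^d:\|x\|^2=d\}$, so that each covariate has unit variance. We observe

$$
Y_i=\mu(X_i)+\varepsilon_i,\qquad i=1,\dots,n.
$$

The errors are i.i.d. and independent of the covariates, with mean zero and fixed variance $\sigma^2>0$. Expand $\mu\in L^2(\mathbb D)$ in spherical harmonics as $\mu=\sum_{l\ge0}\mu_l$, and put

$$
a_l=E[\mu_l(T)^2],\qquad \tau_\mu^2=\sigma^2+\sum_{l\ge2}a_l .
$$

The best affine approximation to $\mu$ is $\mu_0+\mu_1$, and its mean squared error is $\tau_\mu^2-\sigma^2$.

### 2.2. Global and local estimators

The model of [11] is $m(x,\theta)=G^{-1}(\theta^T\tilde x)$ with $\tilde x=[1\ x^T]^T$. It is fitted with the Bregman divergence of a convex function $U$. Outside Section 4 we take $U(z)=z^2$ and the identity link.

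A *weighting rule* $K$ is a measurable map from the distances $(\|X_i-t\|)_{i\le n}$ to nonnegative numbers $(K_i)_{i\le n}$, at least $d+1$ of which are positive. The local estimator is

$$
\hat\mu_K(t)=\hat\theta(t)^T\tilde t,\qquad 
\hat\theta(t)=\arg\min_{\theta\in\mathbb R^{d+1}}\sum_{i=1}^nK_i(Y_i-\theta^T\tilde X_i)^2 .
$$

It is almost surely well defined. The definition covers all nonnegative radial kernels with fixed or nearest-neighbour bandwidths, provided that equal weights, say, are used when the window has too few points. Equal weights give the global estimator $\hat\mu_G$. The risk and the risk difference, which we call the gain, are

$$
\mathcal R(\hat\mu)=E[\{\hat\mu(T)-\mu(T)\}^2],\qquad
\mathfrak R(\hat\mu_G,\hat\mu)=\mathcal R(\hat\mu_G)-\mathcal R(\hat\mu).
$$

## 3. Asymptotic theory

### 3.1. Assumptions

Fix $\alpha\in(0,1/2)$, $a>0$ and $\tau^2\ge\sigma^2+a$. Fix also a sequence $e_d\to0$ with $e_d\ge d^{-1/2}$.

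(A1) $d\to\infty$ and $d^{1+\alpha}\le n\le d^{1/\alpha}$.

(A2) $\mu$ belongs to $\mathcal M_d=\{\mu:\ |a_2-a|\le e_d,\ |\tau_\mu^2-\tau^2|\le e_d\}$.

**Remark 1.** (A2) places no restriction on the affine part of $\mu$ or on its smoothness. The condition $a>0$ says that the leading term in Theorem 5 of [11] does not vanish. Evaluated at our design with the Gaussian kernel, that term is $4a_2d/\{(d+2)h^2\}$.

### 3.2. The limit function

Let $S\sim N(0,1)$ and $M_j=M_j(b)=E[(S-b)^j1(S>b)]$. By Lemma 1, for each $c>0$ there is exactly one real $b=b(c)$ such that

$$
M_3-M_2^2/M_1=1/c .
$$

Put $m=b+M_2/M_1$, and define

$$
v(s)=c\,(s-m)(s-b)_+,\qquad 
\Lambda(c)=2cE[v(S)S^2]-E[v(S)^2]+1. \tag{3.1}
$$

In the theorems we take $c=an/(\tau^2d^{3/2})$.

### 3.3. Asymptotics for the risk

**Theorem 1.** *Under (A1) and (A2), uniformly in $\mu\in\mathcal M_d$,*

$$
\sup_K\mathfrak R(\hat\mu_G,\hat\mu_K)=\{1+o(1)\}\,\tau^2\frac dn\,\Lambda(c),
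$$

*where the supremum is over all weighting rules. The same asymptotic value is attained by*

$$
K_i=\Big(1-\frac{\|X_i-t\|^2}{h^2}\Big)_++n^{-5},\qquad h^2=2d-2b(c)\sqrt d. \tag{3.2}
$$

*In particular,*

$$
\sup_K\mathfrak R(\hat\mu_G,\hat\mu_K)\sim
\begin{cases}
\dfrac{2a^2n}{\tau^2d^2}, & n/d^{3/2}\to0,\\[3mm]
4a\sqrt{\dfrac{2\log(n/d^{3/2})}{d}}, & n/d^{3/2}\to\infty .
\end{cases}
$$

**Remark 2.** The rule in the supremum may depend on $\mu$. Even so, with $n=d^{100}$ it removes only a fraction $O(\{\log d/d\}^{1/2})$ of the approximation error. The floor $n^{-5}$ in (3.2) only keeps the expected loss finite, like the small ridge term in [5].

The next result gives the variance cost that must be set against the gain found in [11].

**Theorem 2.** *Assume (A1), (A2) and $n\le d^{2-\alpha}$. Let $K_i=\exp\{-\|X_i-t\|^2/(2h^2)\}$ with $d^{(1+\alpha)/2}\le h^2\le d^{1/\alpha}$. Then, uniformly in $\mu\in\mathcal M_d$,*

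$$
\mathfrak R(\hat\mu_G,\hat\mu_K)=\frac{4a+o(1)}{h^2}-\frac{\{2\tau^2+o(1)\}\,d^2}{nh^4}.
$$

**Remark 3.** Consider the choice $h^2=\sqrt n$ used in [11]. In the range of Theorem 2, it increases the risk when $\limsup n/d^{4/3}<\{\tau^2/(2a)\}^{2/3}$. It lowers the risk when $\liminf n/d^{4/3}$ exceeds this constant. The bandwidth that maximises the two leading terms is $h^2=\tau^2d^2/(an)$.

### 3.4. Efficiency of localisation

**Theorem 3.** *Assume (A1), $n\le d^{2-\alpha}$ and normal errors. Then*

$$
\sup_{\hat\mu}\inf_{\mu\in\mathcal M_d}\mathfrak R(\hat\mu_G,\hat\mu)=\{1+o(1)\}\frac{2a^2n}{\tau^2d^2},
$$

*where the supremum is over all estimators. The best weighting rule attains the fraction $\{1+o(1)\}\Lambda(c)/(2c^2)$ of this value. The fraction tends to one if and only if $n/d^{3/2}\to0$, and to zero if and only if $n/d^{3/2}\to\infty$.*

## 4. Other divergences and robust estimators

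One might hope to escape the saturation by changing $U$ and $G$. We consider two choices, with the corresponding losses and risks from [11].

(B1) $U$ is twice continuously differentiable on $\mathbb R$, $U''$ is bounded away from zero and infinity, and $G=U'$. The loss is $\rho(y,\eta)=U^*(\eta)-y\eta$, where $U^*$ is the convex conjugate. The risk is $E[d_U(\mu(T),\hat\mu(T))]$, where $d_U(y,z)=U(y)-U(z)-U'(z)(y-z)$.

(B2) $U(z)=\delta^2\{(1+z^2/\delta^2)^{1/2}-1\}$ for a fixed $\delta>0$, and $G$ is the identity. The loss is $\rho(y,\eta)=U(y-\eta)$. The risk is $E[U(\mu(T)+\varepsilon-\hat\mu(T))]$, where $\varepsilon$ is a new error.

Let $\Theta\subset\mathbb R^{d+1}$ be compact and convex, with $\sup_{\Theta}\|\theta\|$ bounded in $d$. Now $\hat\mu_K(t)=m(t,\hat\theta(t))$, where $\hat\theta(t)$ minimises $\sum_iK_i\rho(Y_i,\theta^T\tilde X_i)$ over $\Theta$.

Take $\mu=m(\cdot,\theta_0)+f$ with $\theta_0\in\Theta$. Here $f$ is a random harmonic of degree two, with i.i.d. centred normal coefficients in an orthonormal basis and $E[f(t)^2]=a$. We write $E_f$ for the average over $f$.

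**Theorem 4.** *Assume (A1), normal errors, and (B1) or (B2). Let $\gamma>0$. For all large $d$, every weighting rule whose weights are nonincreasing in the distance to $t$ satisfies*

$$
E_f\big[\mathcal R(m(\cdot,\theta_0))-\mathcal R(\hat\mu_K)\big]\le d^{-1/2+\gamma}.
$$

In both cases $E_f[\mathcal R(m(\cdot,\theta_0))-\mathcal R(\mu)]$ is bounded away from zero. Localisation therefore again removes only a vanishing fraction of the error due to misspecification.

## 5. Numerical illustration

Table 1 evaluates (3.1), using $M_1=\phi(b)-bM_0$ and $M_{j+1}=jM_{j-1}-bM_j$ for $j\ge1$, where $\phi$ is the standard normal density. The quantity $M_0$ is the limiting fraction of the sample inside the optimal window. Efficiency is lost as the window begins to exclude observations.

TABLE 1. *The optimal window and its efficiency.*

| $b$ | $c$ | $M_0$ | $\Lambda(c)$ | $\Lambda(c)/(2c^2)$ |
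|---|---|---|---|---|
| $-2$ | 0.63 | 0.98 | 0.77 | 0.97 |
| $-1$ | 1.49 | 0.84 | 3.44 | 0.78 |
| $0$ | 5.84 | 0.50 | 25.4 | 0.37 |
| $1$ | 43.2 | 0.16 | 310 | 0.08 |

## 6. Discussion

The exponent $3/2$ has a simple interpretation. Let $s$ be the coordinate of a design point in the direction of the target. To leading order, the optimal linear estimator gives that point a weight proportional to $s+c(s^2-1)$, which changes sign twice. A local linear fit with a nonnegative kernel can produce only one sign change. The second change occurs near $s=-1/c$ for small $c$, so it enters the bulk of the data when $c\asymp1$.

Our results have several restrictions. The design is spherical, whereas [11] assumes a Lebesgue density, and designs with low-dimensional structure may behave quite differently. The weights may not depend on the responses or select directions. The bandwidth (3.2) uses the unknown ratio $a/\tau^2$. Theorem 4 gives no sharp constant, and it does not cover the nonlinear links paired with the pseudo-Huber loss in [11].

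## 7. Proofs

### 7.1. Preliminary results

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-D})$ for every $D$. We write $A\prec A'$, or $A=O_\prec(A')$, if for every $\gamma>0$ we have $|A|\le d^\gamma A'$ w.o.p. Vector and matrix remainders are measured in Euclidean and operator norm. All bounds are uniform in $\mu$, $K$ and any indices, and $C$ denotes constants that do not depend on $d$.

Choose coordinates in which $t=(\sqrt d,0,\dots,0)^T$, and write $X_i=(s_i,z_i)$ with $z_i\in\mathbb R^{d-1}$. Then $\|X_i-t\|^2=2d-2\sqrt d\,s_i$, so the $K_i$ are functions of $s=(s_i)$. Given $s$, the $z_i$ are independent and uniform on spheres of radii $(d-s_i^2)^{1/2}$. Put $L=\log d$ and $q_i=s_i^2-1$. We use four standard facts.

(F1) The density $\phi_d(x)\propto(1-x^2/d)_+^{(d-3)/2}$ of $s_i$ satisfies $\phi_d\le C\phi$, and $\phi_d/\phi=1+O(L^4/d)$ on $[-2L,2L]$. Thus w.o.p. $|s_i|\le L$ and $|X_i^TX_j|\le L\sqrt d$ for all $i\ne j$.

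(F2) (See [10].) Let $d_l$ be the dimension of the space of harmonics of degree $l$. Let $\Phi_l$ be $d_l^{-1/2}$ times the vector formed by an orthonormal basis of it. Then $\Phi_l(x)^T\Phi_l(x')=P_l(x^Tx'/d)$, where

$$
P_l(y)=E\big[(y+\mathrm i\,\omega\sqrt{1-y^2})^l\big]
$$

and $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. In particular $P_2(s_i/\sqrt d)=q_i/(d-1)$. Also $d_2\asymp d^2$ and $d_3\asymp d^3$.

(F3) (Hypercontractivity [1].) A harmonic $f$ of degree $l$ satisfies $\|f\|_{L^r}\le(r-1)^{l/2}\|f\|_{L^2}$ for $r\ge2$.

(F4) (Matrix Bernstein inequality [15].) Let $A_i$ be independent matrices of polynomial size with $\|A_i\|\le R$. If they are centred and both $\sum E[A_iA_i^T]$ and $\sum E[A_i^TA_i]$ have norm at most $W$, then $\|\sum A_i\|\prec\sqrt W+R$. If instead they are positive semidefinite and $\|\sum EA_i\|\le W$, then $\|\sum(A_i-EA_i)\|\prec\sqrt{RW}+R$.

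When applying (F4) we may truncate to $|s_i|\le L$. By (F1), this changes the expectations by less than any power of $d$.

For $|y|\le1/2$, (F2) gives the following bounds, uniformly in $l$:

$$
\begin{gathered}
|P_l(y)|\le C(y^2+d^{-1})\ \ (l\ge2),\qquad |P_l(y)|\le C(y^2+d^{-1})^2\ \ (l\ge4),\\
|P_l'(y)|\le C(y^2+d^{-1})\ \ (l\ge3).
\end{gathered}\tag{7.1}
$$

To see this, put $r^2=y^2+(1-y^2)\omega^2\le1$. The first two bounds follow from $|P_l|\le E[r^l]$. For the third, differentiate under the expectation and use $lr^{l-1}\le3r^2/(1-r)^2\le Cr^2/(1-\omega^2)^2$.

Define $\Gamma=\sum_{l\ge2}a_lP_l$ and

$$
k_i=\Gamma(s_i/\sqrt d),\qquad B_{ij}=\Gamma(X_i^TX_j/d)\,1(i\ne j),\qquad \Omega=\tau_\mu^2I+B,
$$

$$
Q(w)=\Gamma(1)-2k^Tw+w^T\Omega w .
$$

By (F2), $\Omega\succeq\sigma^2I$ and $0\le Q(w)\le C(1+n\|w\|^2)$. By (7.1) and $P_3(0)=0$,

$$
k_i=\frac{a_2q_i}{d-1}+\Gamma_3(s_i),\qquad |\Gamma_3|+|\Gamma_3'|\le CL^3d^{-3/2}\ \text{ on }[-L,L]. \tag{7.2}
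$$

Let $\mathbf X$ have rows $\tilde X_i^T$, and let $\mathbf K=\operatorname{diag}(K_i)$. Then $\hat\mu_K(t)=w_K^TY$ with $w_K=\mathbf{KX}(\mathbf X^T\mathbf{KX})^{-1}\tilde t$. We write $w_0$ for the vector of the global estimator. Call $w$ *reproducing* if $\mathbf X^Tw=\tilde t$. Every $w_K$ is reproducing, and in particular satisfies $\sum w_i=1$ and $\sum w_is_i=\sqrt d$. Let $\Pi$ be the orthogonal projection onto the null space of $\mathbf X^T$.

Finally, with the notation of (3.1), put $V=1/(cM_1)$ and $g_c(x)=(x-m)(x-b)1(x<b)$. Since $m>b$, the function $g_c$ is nonincreasing. Moreover,

$$
x^2=v(x)/c+g_c(x)+(m+b)x-mb. \tag{7.3}
$$

**Lemma 1.** *The map $c\mapsto b(c)$ is a continuous increasing bijection from $(0,\infty)$ to $\mathbb R$. We have $E[v(S)]=0$, $E[v(S)S]=1$ and*

$$
\Lambda(c)=1+E[v^2]+2c(m+b),\qquad 0<E[v^2]-1\le\Lambda(c)<2c^2 .
$$

*As $c\to0$, we have $b\sim-1/c$, $m\sim c$, $V\to1$ and $\Lambda(c)\sim2c^2$. As $c\to\infty$, we have $m\sim b\sim\sqrt{2\log c}$, $M_0\sim bM_1\sim b^3/(2c)$, $V\sim2/b^2$ and $\Lambda(c)\sim4cb$.*

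The remaining lemmas assume (A1) and (A2).

**Lemma 2.** *Let $w$ be a reproducing function of $(X_1,\dots,X_n,t)$ that is invariant under simultaneous rotations. Then $w^TY$ has risk $E[Q(w)]$. Each fixed moment of $\|w_0\|$ is bounded by a power of $d$. The same holds for $\|w_K\|$ under the rules in (3.2) and in Theorem 2.*

For these vectors, the Cauchy–Schwarz inequality lets us discard the complement of any w.o.p. event when computing $E[Q(w)]$. For an arbitrary rule we may do so in upper bounds on the gain, because $Q(w_0)-Q(w_K)\le Q(w_0)$.

**Lemma 3.** *Let $\mathcal A\subset\mathbb D$ be a fixed set of probability $p\ge1/n$. The submatrix of $B$ indexed by $\{i:X_i\in\mathcal A\}$ has norm $O_\prec(\sqrt{np}/d+np/d^2)$.*

This is a quantitative version, for subsets of the sphere, of the near-orthogonality in Proposition 3 of [7].

**Lemma 4.** *(a) We have $w_0=(\sqrt d/n)s+O_\prec(d/n+n^{-1/2})$.*

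*(b) Let $c\ge d^{-1/20}$ and let $K$ be given by (3.2). Up to errors $O_\prec(d^{-2/3})$,*

$$
Q(w_0)=\Gamma(1)+\tau_\mu^2\frac dn,\qquad
Q(w_K)=\Gamma(1)-\frac{2a_2}{\sqrt d}E[vS^2]+\tau_\mu^2\frac dnE[v^2],
$$

*and $(d/n^2)\sum_iv(s_i)^2=(d/n)E[v^2]$. The last relation also holds when $v$ is formed from a nonrandom $c'\asymp c$.*

**Lemma 5.** *Let $n\le d^{2-\alpha}$. The following hold w.o.p.*

*(a) Every reproducing $w$ satisfies $Q(w_0)-Q(w)\le\{2+o(1)\}a^2n/(\tau^2d^2)$. The vector $w=w_0+a\Pi q/(\tau^2d)$ attains this value asymptotically.*

*(b) Suppose that, after a common rescaling, $K_i=1+\lambda s_i+O_\prec(\lambda^2)$, where $0<\lambda\le d^{-\gamma}$ for a fixed $\gamma>0$. Then*

$$
Q(w_0)-Q(w_K)=\{4a+o(1)\}\frac{\lambda}{\sqrt d}-\{2\tau^2+o(1)\}\frac{\lambda^2d}{n}.
$$

The last lemma is the main step of the bound in Theorem 1.

**Lemma 6.** *Let $n\ge d^{5/4}$, and let $g$ be a nonrandom function that is nondecreasing and 1-Lipschitz on $[-L,L]$. For every weighting rule, $w=w_K$ satisfies*

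$$
\sum_iw_ig(s_i)\ge g(0)-O_\prec\big(d^{3/8}+d^{5/8}\|w\|\big).
$$

### 7.2. Proof of Theorem 1

**Proof** We use repeatedly that $a/\sqrt d=c\tau^2d/n$.

*The case $c<d^{-1/20}$.* Here $\Lambda(c)\sim2c^2$, so the upper bound follows from Lemmas 2 and 5(a). The rule (3.2) satisfies the condition of Lemma 5(b) with $\lambda=1/|b|\sim c$. Its gain is therefore $\{2+o(1)\}\tau^2c^2d/n$, as required.

From now on $c\ge d^{-1/20}$. By Lemma 1,

$$
\Lambda(c)\ge d^{-1/10}/C,\qquad \tau^2\frac dn\Lambda(c)=\frac{a\Lambda(c)}{c\sqrt d}\ge d^{-11/20}/C. \tag{7.4}
$$

*Attainment.* By Lemmas 2 and 4(b), the gain of (3.2) is

$$
\tau^2\frac dn\Big\{\frac{a_2}{a}\,2cE[vS^2]-\frac{\tau_\mu^2}{\tau^2}(E[v^2]-1)\Big\}+O_\prec(d^{-2/3}).
$$

By Lemma 1, both terms in braces are $O(\Lambda(c))$. Hence (A2) and (7.4) give the stated value.

*The upper bound.* Let $w=w_K$ for an arbitrary rule. Put $a'=a_2d/(d-1)$ and

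$$
\tau'^2=\begin{cases}\tau_\mu^2-d^{-1/9},&n\le d^{7/4},\\ \sigma^2/2,&n>d^{7/4},\end{cases}
\qquad c'=\frac{a'n}{\tau'^2d^{3/2}} .
$$

Let $b'$, $m'$ and $\bar v$ be the quantities in (3.1) formed from $c'$. By Lemma 1, $m'b'\prec1$. On $[-L,L]$, the function $g_{c'}$ vanishes if $b'\le-L$. Otherwise its supremum and its Lipschitz constant there are $O_\prec(1)$.

Put $\mathcal E=d^{3/8}+d^{5/8}\|w\|$. Applying Lemma 6 to a multiple of $-g_{c'}$ and using (7.3), we get

$$
\sum_iw_is_i^2\le\frac1{c'}\sum_iw_i\bar v(s_i)+(m'+b')\sqrt d+O_\prec(\mathcal E).
$$

By (7.2), the function $CL^3d^{-3/2}x-\Gamma_3(x)$ is nondecreasing on $[-L,L]$. Applying Lemma 6 to a multiple of it gives

$$
\sum_iw_i\Gamma_3(s_i)\le O_\prec(d^{-1}+d^{-3/2}\mathcal E).
$$

Since $\mathcal E\le2d^{3/8}+d^{7/8}\|w\|^2$, these two bounds yield

$$
2k^Tw\le2\tau'^2\frac{\sqrt d}{n}\sum_iw_i\bar v(s_i)+2\tau'^2\frac dn\,c'(m'+b')+O_\prec\big(d^{-5/8}+d^{-1/8}\|w\|^2\big).
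$$

If $n\le d^{7/4}$, Lemma 3 gives $\|B\|\prec d^{-1/8}$. If $n>d^{7/4}$, we use $\Omega\succeq\sigma^2I$. In both cases $w^T\Omega w$ exceeds $\tau'^2\|w\|^2$ by enough to absorb the last error term, w.o.p. Completing the square in $w$ and then using Lemmas 1 and 4(b),

$$
\begin{aligned}
\Gamma(1)-Q(w)&\le\tau'^2\frac dn\Big\{\frac1n\sum_i\bar v(s_i)^2+2c'(m'+b')\Big\}+O_\prec(d^{-5/8})\\
&=\tau'^2\frac dn\{\Lambda(c')-1\}+O_\prec(d^{-5/8}).
\end{aligned}
$$

The expansion of $Q(w_0)$ in Lemma 4(b) now gives

$$
\mathfrak R(\hat\mu_G,\hat\mu_K)\le\frac dn\big\{\tau'^2\Lambda(c')+\tau_\mu^2-\tau'^2\big\}+O_\prec(d^{-5/8}).
$$

If $n\le d^{7/4}$, then $c'/c\to1$ and $\tau_\mu^2-\tau'^2=d^{-1/9}=o(\Lambda(c))$. If $n>d^{7/4}$, then $c'\asymp c\to\infty$ and $\tau'^2c'\sim\tau^2c$. In either case, the continuity and asymptotics of $\Lambda$ show that the braces equal $\{1+o(1)\}\tau^2\Lambda(c)$. The remainder is negligible by (7.4). The two special cases in the theorem follow from Lemma 1. □

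### 7.3. Proof of Theorem 2

**Proof** The weights are proportional to $\exp(\lambda s_i)$ with $\lambda=\sqrt d/h^2\le d^{-\alpha/2}$. Apply Lemmas 2 and 5(b). Exceptional events contribute $o(h^{-2})$, because $h$ is polynomially bounded. □

### 7.4. Proof of Theorem 3

**Proof** The vector in Lemma 5(a) is reproducing and rotation invariant, and its norm has polynomially bounded moments. By Lemma 2, it attains the stated gain uniformly on $\mathcal M_d$.

For the converse, take the prior

$$
\mu(x)=\theta^T\tilde x+\sqrt a\,\zeta_2^T\Phi_2(x)+\sqrt{\tau^2-\sigma^2-a}\;\zeta_3^T\Phi_3(x).
$$

Here $\theta\sim N(0,rI)$, the vectors $\zeta_2,\zeta_3$ are standard normal, and all three are independent. Since $e_d\ge d^{-1/2}$, chi-square concentration gives $P(\mu\notin\mathcal M_d)\le Ce^{-d/C}$ for every $r$.

Form $Q$ with $a_2=a$ and $a_3=\tau^2-\sigma^2-a$. Given the data and $T=t$, the value $\mu(t)$ is normal with variance

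$$
V_r=\min_w\{Q(w)+r\|\mathbf X^Tw-\tilde t\|^2\}\le Q(w_0).
$$

As $r\to\infty$, $V_r$ increases to the minimum of $Q$ over reproducing vectors.

For any estimator, the error $W=\hat\mu(T)-\mu(T)$ is conditionally normal. Its conditional second moment $W_2$ is at least $V_r$, and its conditional fourth moment is at most $3W_2^2$. Let $p_*$ be the posterior probability that $\mu\notin\mathcal M_d$. By the Cauchy–Schwarz inequality,

$$
E[W^21(\mu\in\mathcal M_d)\mid\text{data},T]\ge W_2(1-\sqrt{3p_*})_+\ge V_r(1-\sqrt{3p_*}).
$$

The prior mean of $\mathcal R(\hat\mu_G)$ is $E[Q(w_0)]$. Hence

$$
P(\mu\in\mathcal M_d)\inf_{\mathcal M_d}\mathfrak R(\hat\mu_G,\hat\mu)\le E[Q(w_0)-V_r]+\big\{3E[Q(w_0)^2]\,P(\mu\notin\mathcal M_d)\big\}^{1/2}.
$$

The last term is exponentially small by Lemma 2. Let $r\to\infty$ and apply Lemma 5(a). The assertions about the fraction follow from Theorem 1 and Lemma 1. □

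### 7.5. Proof of Theorem 4

**Proof** We may assume $\gamma<\alpha$. Fix $t$, and order the sample so that $s_1>\dots>s_n$. Then $K_1\ge\dots\ge K_n$. Put $N=\lceil d^{1+\gamma}\rceil$, $F=f(t)$ and

$$
Y_i^\circ=Y_i-\frac{Fq_i}{d-1},\qquad Y_i'=Y_i^\circ+\frac{Fq_i}{d-1}1(i>N).
$$

By (F2) and joint normality given the design, $F$ is independent of $(\mathbf X,Y^\circ)$. Let $\hat\theta,\theta',\theta^\circ$ be the local fits to $Y,Y',Y^\circ$. We compare them in turn.

*The nearest observations.* Given $(\mathbf X,f)$, the vectors $Y$ and $Y'$ are normal with covariance $\sigma^2I$. Their means differ by $Fq_i/(d-1)$ in the first $N$ coordinates only. So the laws of $(F,\hat\theta)$ and $(F,\theta')$ are within $O_\prec(\sqrt N/d)$ in total variation.

*Two properties of the design.* We claim that w.o.p., for all $j\ge N$ and all unit vectors $e$,

$$
\sum_{i\le j}(e^T\tilde X_i)^2\le CL^2j,\qquad \#\{i\le j:|e^T\tilde X_i|\le L^{-3}\}\le j/4. \tag{7.5}
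$$

The first bound follows from (F4), applied to the $z_i$ given $s$.

For the second we use a small-ball argument as in [8]. Given $s_{j+1}=x\le L$, the first $j$ points, taken in random order, are i.i.d. from the design conditioned on $s>x$. For $j=n$ take $x=-\infty$. By (F1), under this law $s$ has density at most $CL$, and $|s|\le2L$ with probability $1-o(1)$. Write $e^T\tilde X=e_0+e_1s+e_2^Tz$ and distinguish three cases.

* If $\|e_2\|\ge1/L$, then $e_2^Tz$ has density at most $CL$ given any $s\in[-2L,2L]$.
* If $|e_1|\ge1/(8L)$, fix $z/\|z\|$. On $[-2L,2L]$, the variable $e^T\tilde X$ is then monotone in $s$, with derivative at least $1/(16L)$ in absolute value.
* Otherwise $|e_0|\to1$, and $|e^T\tilde X|\ge1/2$ with probability $1-o(1)$.

In each case $P(|e^T\tilde X|\le L^{-3})=o(1)$, uniformly in $e$ and $x$. Slabs have VC dimension $O(d)$. By the Vapnik–Chervonenkis inequality [16], the probability that the empirical mass of some slab deviates by $1/8$ is at most $Cj^{Cd}e^{-j/C}$. This proves (7.5).

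*The remaining observations.* Put $\beta=\theta'-\theta^\circ$ and $\ell_i=\beta^T\tilde X_i$. The score $\partial\rho/\partial\eta$ is 1-Lipschitz in $y$. Adding the first-order optimality inequalities for $\theta'$ and $\theta^\circ$ on $\Theta$ therefore gives

$$
\sum_iK_iD_i\ell_i^2\le\sum_{i>N}K_i\frac{|Fq_i|}{d-1}|\ell_i|. \tag{7.6}
$$

Here $D_i$ is a difference quotient of the score in $\eta$. Under (B1) or (B2),

$$
D_i\ge C^{-1}\big(1+|Y_i^\circ|+|\tilde X_i^T\theta^\circ|+|\tilde X_i^T\theta'|\big)^{-3}.
$$

We have $Y_i^\circ\prec1$, and $\Theta$ is bounded. By (7.5) and Chebyshev's inequality, at least half of the indices $i\le j$ satisfy both $1/D_i\prec1$ and $|\ell_i|\ge\|\beta\|/L^3$. Thus, for all $j\ge N$,

$$
j\|\beta\|^2\prec\sum_{i\le j}D_i\ell_i^2,\qquad \sum_{i\le j}|\ell_i|\prec j\|\beta\|.
$$

Multiply by $K_j-K_{j+1}$, with $K_{n+1}=0$, and sum over $j\ge N$. This produces the weights $\min(K_i,K_N)$, which are at most $K_i$ and equal $K_i$ for $i>N$. If $K_N>0$, then (7.6) gives $\|\beta\|\prec1/d$. If $K_N=0$, then $\beta=0$. In both cases $\beta^T\tilde t\prec d^{-1/2}$.

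*The risk.* Let $r(F,\eta)$ be the loss at $t$ when the linear predictor is $\eta$, averaged over the new error under (B2). Then $E[r(F,\eta)]$ is minimised at $\eta_0=\theta_0^T\tilde t$. This follows from $E[F]=0$ under (B1), and from symmetry and convexity under (B2).

The truncated loss $r_*=\min(r,L^3)$ is $CL^2$-Lipschitz in $\eta$. For large $d$ and every $\eta$,

$$
E[r_*(F,\eta)]\ge E[r(F,\eta_0)]-d^{-1}.
$$

Indeed, if $|\eta-\eta_0|\le L$, the truncation acts only when $|F|>L$. If $|\eta-\eta_0|>L$, the left side is at least $L/C$, while the right side is bounded. Combining the two comparisons and using the independence of $F$ and $\theta^\circ$,

$$
E[r(F,\tilde t^T\hat\theta)]\ge E[r_*(F,\tilde t^T\theta^\circ)]-O_\prec(\sqrt N/d)\ge E[r(F,\eta_0)]-O_\prec(d^{-1/2+\gamma/2}).
$$

The bounds are uniform in $t$, and integrating over $t$ completes the proof. □

### 7.6. Proof of Lemmas

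**Proof of Lemma 1** Since $M_j'=-jM_{j-1}$, the derivative of $M_3-M_2^2/M_1$ is $M_2(1-M_0M_2/M_1^2)$. This is negative by the Cauchy–Schwarz inequality. Note also that $m=M_0/M_1$.

As $b\to-\infty$, we have $M_1=|b|$, $M_2=b^2+1$ and $M_3=|b|^3+3|b|$, up to exponentially small terms. Hence $c\sim m\sim1/|b|$. As $b\to\infty$, we have $M_j\sim j!\,\phi(b)/b^{j+1}$. Hence $c\sim b^4/\{2\phi(b)\}$, $m-b\sim2/b$ and $E[v^2]\sim4c/b$. This proves the bijection and the asymptotics of $b,m,M_0,M_1$ and $V$.

The definitions give $E[v]=0$ and $E[vS]=1$. Multiplying (7.3) by $v$ and using $vg_c=0$ gives $E[vS^2]=E[v^2]/c+m+b$. This yields the formula for $\Lambda$ and its behaviour as $c\to\infty$.

Multiplying (7.3) by $x$ and taking expectations gives $1+c(m+b)=-cE[Sg_c(S)]\ge0$. So $\Lambda\ge E[v^2]-1=E[(v-S)^2]>0$. Finally,

$$
2c^2-\Lambda(c)=E\big[\{v-S-c(S^2-1)\}^2\big]>0.
$$

The function in braces is orthogonal to $1$ and $S$, and it differs from $-cg_c$ by an affine function. The right side is therefore at most $c^2E[g_c^2]$, which is $o(c^2)$ as $c\to0$. □

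**Proof of Lemma 2** Put $f=\mu-\mu_0-\mu_1$. The error of $w^TY$ is $\sum_iw_if(X_i)-f(T)+w^T\varepsilon$. Applying an independent Haar rotation $O$ to all points changes neither their law nor $w$. By Schur orthogonality and (F2), $E_O[f(Ox)f(Ox')]=\Gamma(x^Tx'/d)$. This gives the risk formula.

For a unit vector $e=(e_0,e')$ we have $P(|e^T\tilde X_1|\le y)\le C\sqrt d\,y$. This follows from (F1) if $\|e'\|\ge1/(4\sqrt d)$, and otherwise $|e^T\tilde X_1|\ge1/2$. Let $y\le d^{-2}$ and take a $y/\sqrt{d+1}$-net of the unit sphere. The probability that the least singular value of $\mathbf X$ is at most $y$ is then bounded, for large $d$, by

$$
(3\sqrt{d+1}/y)^{d+1}(C\sqrt d\,y)^n\le y^{n/2-2d-2}.
$$

Since $\|w_0\|^2=\tilde t^T(\mathbf X^T\mathbf X)^{-1}\tilde t$, the moment bound for $w_0$ follows.

For positive weights, $w_K$ minimises $\sum_iw_i^2/K_i$ among reproducing vectors. Thus $\|w_K\|^2\le(\max K_i/\min K_i)\|w_0\|^2$. The ratio is at most $2n^5$ for (3.2), and at most $\exp(2\max|s_i|)$ in Theorem 2. Both have polynomially bounded moments. □

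**Proof of Lemma 3** Put $\nu=np/d^2$. There are $O_\prec(np)$ indices with $X_i\in\mathcal A$. By (7.1), the degrees $l\ge4$ together contribute entries $O_\prec(d^{-2})$, and hence norm $O_\prec(\nu)$.

For $l=2,3$, let $\varphi_i=\Phi_l(X_i)1(X_i\in\mathcal A)$. For a unit vector $e$, Hölder's inequality and (F3) give

$$
E[(e^T\varphi_i)^2]\le d_l^{-1}(2r-1)^lp^{1-1/r}.
$$

Taking $r=\log n$ shows that $\|E[\varphi_i\varphi_i^T]\|\prec p/d^2$. Since $\|\varphi_i\|\le1$, (F4) gives $\|\sum_i\varphi_i\varphi_i^T\|\prec1+\nu$.

Let $I,J$ be disjoint index sets, and condition on $(X_i)_{i\in I}$. The columns $y_j=(\varphi_i^T\varphi_j)_{i\in I}$, $j\in J$, are independent, and $\|\sum_jE[y_jy_j^T]\|\prec\nu(1+\nu)$. Replace $y_j$ by zero if one of its entries exceeds $CL^2/d$ in absolute value. This only decreases $E[y_jy_j^T]$, changes nothing w.o.p., and ensures that $\|y_j\|^2\prec\nu$. By (F4), the $I\times J$ block has norm $O_\prec(\sqrt\nu+\nu)$.

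Repeated halving of the index set writes the off-diagonal matrix as a sum of $\lceil\log_2n\rceil$ matrices. Each of them is a direct sum of symmetrised blocks of this type, and the lemma follows. □

**Proof of Lemma 4** We treat both rules together. For the global rule, put $\kappa\equiv1$, $p=V=1$, $m=0$ and $v(x)=x$. For (3.2), put $\kappa(x)=(x-b)_+/M_1$ and $p=M_0$. In both cases

$$
E[\kappa]=1,\qquad E[\kappa S]=m,\qquad E[\kappa(S-m)^2]=V,\qquad v(x)=\kappa(x)(x-m)/V.
$$

By Lemma 1, the numbers $m$, $V$ and $1/V$ are $O_\prec(1)$, and $\kappa\prec1/p$ on $[-L,L]$. Let $\xi=\{d/(np)\}^{1/2}$. In part (b) we have $np\ge\min(c,1)d^{3/2}/C$, so $\xi\le Cd^{-9/40}$. After rescaling, the weights (3.2) equal $\kappa(s_i)$ plus a constant of size at most $n^{-4}$. This constant is negligible in every estimate below.

Let $H=\mathbf X^T\mathbf{KX}/n$. By (F1) and (F4),

$$
H=\begin{pmatrix}1&m\\ m&m^2+V\end{pmatrix}\oplus I_{d-1}+O_\prec(\xi+d^{-1}).
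$$

It follows that $H^{-1}\tilde t=(\sqrt d/V)(-m,1,0,\dots,0)^T+y$ with $\|y\|\prec\sqrt d\,\xi+1$. Hence $w_i=(\sqrt d/n)v(s_i)+w_i'$, where $w'=\mathbf{KX}y/n$ up to the negligible constant. We have

$$
\|w'\|^2\le\frac{\max K_i}{n}\,y^THy\prec\xi^2(\xi^2+d^{-1}),\qquad
\sum_i|w_i'|\le(H_{11}\,y^THy)^{1/2}\prec\sqrt d\,\xi+1.
$$

This proves (a).

By (F1) and (F4), the sample means of $v(s_i)s_i^2$, $|v(s_i)|$ and $p\,v(s_i)^2$ differ from their normal expectations by $O_\prec((np)^{-1/2}+d^{-1})$. These expectations are $O_\prec(1)$. This gives the last relation in (b), also for $c'\asymp c$. Together with (7.2), it also gives

$$
k^Tw=\frac{a_2}{\sqrt d}E[vS^2]+O_\prec\Big(\frac\xi{\sqrt d}+\frac1d\Big),\qquad
\|w\|^2=\frac dnE[v^2]+O_\prec\Big(\xi^3+\frac{\xi^2}{\sqrt d}\Big).
$$

Since $\|w\|\prec\xi$, Lemma 3 applied to the set $\{\kappa>0\}$ gives $w^TBw\prec\xi/\sqrt d+1/d$. All these errors are $O_\prec(d^{-2/3})$ in part (b). □

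**Proof of Lemma 5** Put $\xi=\sqrt{d/n}\le d^{-\alpha/2}$. For reproducing $w$, the vector $\Delta=w-w_0$ equals $\Pi w$ and is orthogonal to $w_0$. Therefore

$$
Q(w_0)-Q(w)=2(k-Bw_0)^T\Delta-\Delta^T\Omega\Delta. \tag{7.7}
$$

Lemmas 3 and 4(a) give $\|B\|\prec\sqrt n/d\le d^{-\alpha/2}$ and $\|Bw_0\|\prec\xi\sqrt n/d$. Since $E[q_i\tilde X_i]=0$, (F4) gives $\|\mathbf X^Tq\|\prec\sqrt{nd}$, and so $\|q-\Pi q\|\prec\sqrt d$. Also $\|q\|^2=\{2+o(1)\}n$ w.o.p. With (7.2) we conclude that, w.o.p.,

$$
\Omega=\tau^2I+o(1),\qquad k-Bw_0=aq/d+o(\sqrt n/d).
$$

The right side of (7.7) is at most $\|k-Bw_0\|^2/\lambda_{\min}(\Omega)$, which gives the bound in (a). Substituting $\Delta=a\Pi q/(\tau^2d)$ shows that it is attained.

For (b), note that $\Pi\mathbf K^{-1}w_K=0$, so $\Delta=\Pi(I-\mathbf K^{-1})w_K$. As in the proof of Lemma 2, $\|w_K\|\prec\|w_0\|\prec\xi$. Thus $\|\Delta\|\prec\lambda\xi$. Substituting $w_K=w_0+\Delta$ and using Lemma 4(a),

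$$
\Delta=\lambda\Pi\operatorname{diag}(s)\,w_0+O_\prec(\lambda^2\xi)=\lambda\frac{\sqrt d}{n}\,q+O_\prec\big(\lambda\xi(\lambda+\xi)\big).
$$

Inserting this in (7.7) proves (b). □

**Proof of Lemma 6** Condition on $s$, with $\max|s_i|\le L$. Since $\sum w_i=1$, we may assume $g(0)=0$. Extend $g$ continuously by constants outside $[-L,L]$, so that $|g|\le L$. Relabel the sample so that $K_1\ge\dots\ge K_n$. This ordering depends only on $s$. Put $N=\lceil d^{5/4}\rceil$.

Let $\mathcal V$ be the span of the functions $1$, $x$ and $g(x)$. For $j\ge N$, let $Z_j$ have rows $z_1^T,\dots,z_j^T$. By (F4), $Z_j^TZ_j\succeq(j/2)I$ w.o.p., and $\|Z_j^Te\|\prec\sqrt d$ for each fixed unit vector $e\in\mathbb R^j$. Apply the latter to an orthonormal basis of $\{(f(s_i))_{i\le j}:f\in\mathcal V\}$, which has at most three elements. We obtain a number $\chi\prec\sqrt{d/N}\le d^{-1/8}$ such that

$$
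\Big|\sum_{i\le j}f(s_i)\zeta(z_i)\Big|\le\chi\Big\{\sum_{i\le j}f(s_i)^2\Big\}^{1/2}\Big\{\sum_{i\le j}\zeta(z_i)^2\Big\}^{1/2}
$$

for all $j\ge N$, all $f\in\mathcal V$ and all linear functions $\zeta$.

With $K_{n+1}=0$, define the capped weights

$$
\bar K_i=\min(K_i,K_N)=\sum_{j\ge N}(K_j-K_{j+1})1(i\le j).
$$

Let $\langle\cdot,\cdot\rangle$ be the semi-inner product on the sample with weights $\bar K_i$, and let $|\cdot|_*$ be its seminorm. Summing over $j$ and using the Cauchy–Schwarz inequality gives

$$
|\langle f,\zeta\rangle|\le\chi\,|f|_*|\zeta|_* . \tag{7.8}
$$

We have $w_i=K_i\ell(X_i)$ for an affine function $\ell$. Write $\ell(X_i)=\pi(s_i)+\zeta(z_i)$, with $\pi$ affine and $\zeta$ linear. As $w$ is reproducing,

$$
A:=\sum_iK_i\ell(X_i)^2=\sum_iw_i\ell(X_i)=\ell(t)=\pi(\sqrt d)>0.
$$

Since $\chi\le1/2$ w.o.p., (7.8) gives $|\pi|_*^2+|\zeta|_*^2\le2|\ell|_*^2\le2A$.

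For any $g_0\in[-L,L]$, put $f=g-g_0\in\mathcal V$. Capping changes fewer than $N$ weights, so

$$
\sum_iw_ig(s_i)=g_0+\sum_iw_if(s_i)\ge-L-2L\sqrt N\,\|w\|+\langle\ell,f\rangle. \tag{7.9}
$$

Suppose first that $\pi$ has no zero in $[-\sqrt d,\sqrt d]$. Then $\pi\ge A/3$ on $[-L,L]$. Taking $g_0=0$, we have $|f|\le3L\pi/A$ there, and hence

$$
|\langle\ell,f\rangle|\le3L\,|\ell|_*|\pi|_*/A\le5L.
$$

Otherwise $\pi(x)=\beta(x-x_0)$ with $\beta>0$ and $A/\beta=\sqrt d-x_0\le2\sqrt d$. Take $g_0=g(x_0)$. Monotonicity of $g$ gives $\pi f\ge0$, and the Lipschitz condition gives $|f|\le|\pi|/\beta$. By (7.8),

$$
\langle\ell,f\rangle\ge\langle\zeta,f\rangle\ge-\chi\,|\zeta|_*|\pi|_*/\beta\ge-\chi A/\beta\ge-2\chi\sqrt d .
$$

In both cases $\langle\ell,f\rangle\ge-O_\prec(d^{3/8})$, and (7.9) proves the lemma. □
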